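# The minimax price of strong mixing in density deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A signal is observed with additive errors of known but arbitrary laws, and only a bound $(a_m)$ on strong mixing coefficients is available. One part of the error is independent of the signal at each fixed time and enters the mixing sequence; the other part is *i.i.d.* Either may be absent. For every convex class of densities, every bounded affine functional and every nonincreasing $(a_m)$, summable or not, we determine the minimax absolute error up to absolute constants. It is a modulus of continuity, and a sample mean attains it. This extends the theorem of Donoho and Liu to dependent data. We also determine the order of the minimax mean integrated square error for every error law, over Besov balls on an interval with $2\le p,r<\infty$ and $s>1/p$, when the *i.i.d.* part is absent and $\sum_{k\ge m}a_k=O(ma_m)$. In both problems, sequences that repeat their values are least favourable.

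**Key words and phrases:** Deconvolution, Strong mixing, Minimax lower bounds, Modulus of continuity, Besov balls.

**AMS Subject Classifications:** 62G07, 62C20, 62M09.

## 1 Introduction

We observe $Y_1,\dots,Y_n$, where
$$Y_v=U_v+\xi_v,\qquad U_v=X_v+\epsilon_v,\qquad v\in\mathbb Z. \tag{1.1}$$
The process $(X_v,\epsilon_v)$ is strictly stationary, $X_0$ has an unknown density $f$, and $\epsilon_0$ is independent of $X_0$. The sequence $(\xi_v)$ is *i.i.d.* and independent of $(X_v,\epsilon_v)_{v\in\mathbb Z}$. The laws of $\epsilon_0$ and $\xi_0$ are known, and the strong mixing coefficients of $(U_v)$ are bounded by a given sequence $(a_m)$. Taking $\xi=0$ puts the mixing condition on the observations. Taking $\epsilon=0$ gives a mixing signal with *i.i.d.* errors. If both vanish, the signal is observed directly.

For independent data, the classical rates are in [2], [10] and [11]. For mixing observations, van Zanten and Zareba [22] obtained a slower rate with a wavelet estimator. Chesneau [3] recovered the *i.i.d.* rate under a bound on the joint densities, and gave an adaptive estimator whose logarithmic factor grows with the dependence. Other risk bounds under dependence are in [5], [6], [7], [16], [17] and [23]. These works analyse particular procedures. When such a bound is worse than the *i.i.d.* one, it does not say whether the method or the dependence is responsible.

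For independent data, questions of this kind have a general answer: the minimax error for a linear functional over a convex class is its Hellinger modulus of continuity (Donoho and Liu [8]; see also [14] and [20]). We know of no counterpart under mixing. Our two main results are the following.

1. For any convex class, any bounded affine functional, any error laws and any $(a_m)$, we determine the minimax absolute error up to absolute constants, with a companion result for the squared error (Theorem 5.1). For summable $(a_m)$, it follows that a uniform Doukhan–Massart–Rio condition is necessary and sufficient for the existence of *any* estimator with the parametric rate. For $\xi=0$ and $a_m\asymp m^{-\gamma}$ with $\gamma<1$, the Hellinger modulus is replaced by the total variation modulus at $n^{-\gamma/(1+\gamma)}$.

2. For $\xi=0$, any law of $\epsilon_0$ and any $(a_m)$ satisfying the summability condition (2.2), we determine up to constants the minimax mean integrated square error (MISE) over Besov balls on $[0,1]$ with $2\le p,r<\infty$ and $s>1/p$ (Theorem 5.2). A linear estimator attains it. Under (2.2), dependence costs nothing for Laplace errors. For another explicit error law, every polynomial mixing rate gives a different exponent.

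The passage from tests to estimators by a minimax theorem follows [14] and [20]. The relaxation to covariance matrices with Gaussian priors follows [15] and [19]. Chains with long holding times were used in [9] to show that a condition for the central limit theorem is sharp. The new point here is that every weight dual to the covariance inequality can be realized, up to constants, by a stationary process whose Fisher information is reduced accordingly.

Our estimators are not adaptive, and our classes impose no bound on joint densities. Also, [3] takes the signal and the errors to be independent as processes, although its proofs use only independence at a fixed time. That model lies between our cases $\epsilon=0$ and $\xi=0$. It inherits the lower bounds of the first and the upper bounds of the second, and we do not claim that these match.

Section 2 states the assumptions. Section 3 introduces the modulus and the Besov balls, and Section 4 the estimators. The results are in Section 5 and their proofs in Section 6.

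## 2 Assumptions on the model

### 2.1 Assumptions on the errors

Let $G$ and $H$ be the laws of $\epsilon_0$ and $\xi_0$. In the two theorems $G$ is arbitrary, and in Theorem 5.1 so is $H$. The densities of $U_0$ and $Y_0$ are
$$u_f=f*G,\qquad q_f=u_f*H .$$
Set $K\phi(x)=\mathbb E\,\phi(x+\xi_0)$, so that $\int\phi\,(h*H)=\int (K\phi)\,h$. Integrals are taken with respect to Lebesgue measure, and $0/0=0$.

In one application we use ordinary smooth laws. With $\mathcal F$ the Fourier transform, $G$ is *ordinary smooth of index* $\delta\ge0$ if $\mathcal F(G)$ is continuously differentiable away from $0$ and
$$|\mathcal F(G)(t)|\asymp(1+|t|)^{-\delta}\quad(t\in\mathbb R),\qquad |\mathcal F(G)'(t)|\le C|t|^{-\delta-1}\quad(|t|\ge1). \tag{2.1}$$
The Laplace law has index $2$, and the point mass at $0$ has index $0$.

### 2.2 Dependence assumptions

Fix numbers $1=a_0\ge a_1\ge\dots\ge0$. Let $\mathcal M(f)$ be the set of all laws of processes (1.1) such that $X_0$ has density $f$ and, for every $m\ge1$,
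$$\sup_{A\in\sigma(U_v,\,v\le0),\ B\in\sigma(U_v,\,v\ge m)}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le a_m .$$
For the MISE only, we assume that there is a constant $A_0\ge1$ with
$$\sum_{k\ge m}a_k\le A_0\,m\,a_m\qquad(m\ge1). \tag{2.2}$$
We speak of *polynomial* mixing when $a_m\asymp m^{-\gamma}$ with $\gamma>0$, and of *exponential* mixing when $a_m\asymp\exp(-cm^\theta)$ with $c,\theta>0$. Condition (2.2) holds for independent data, for exponential mixing, and for polynomial mixing with $\gamma>1$.

For $N\ge1$ and $x\ge0$, set
$$\Lambda_N(x)=\sum_{m=0}^{N-1}\min(x,a_m).$$
Let $N_n$ be the largest $m\in\{1,\dots,n\}$ with $m\le na_{m-1}$. Then
$$a_{N_n}/2\le N_n/n\le a_{N_n-1}. \tag{2.3}$$

## 3 Splittings, moduli and Besov balls

A *splitting of order $N$* of a density $u$ is a family $\nu=(\nu_1,\dots,\nu_N)$ of nonnegative functions such that
$$\sum_{k=1}^N\nu_k=u,\qquad \sum_{k>m}\int\nu_k\le a_m\quad(1\le m<N).$$
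One may think of $\nu_k$ as the part of $u$ whose draws are repeated $k$ times. Write $\mathcal S_N(u)$ for the set of splittings, and put $W_\nu=\sum_k k\nu_k$.

Let $\chi$ be a function with values in $\mathbb R$ or in a separable Hilbert space. Let $\chi_u^*$ be the decreasing rearrangement of $|\chi|$ under the law with density $u$. Then
$$V_N(\chi,u):=\sup_{\nu\in\mathcal S_N(u)}\int|\chi|^2W_\nu=\sum_{m=0}^{N-1}\int_0^{a_m}\chi_u^*(t)^2\,dt. \tag{3.1}$$
Indeed, $W_\nu=\sum_{m<N}\mu_m$, where $\mu_m=\sum_{k>m}\nu_k$ is at most $u$ and has mass at most $a_m$. Each $\int|\chi|^2\mu_m$ is maximal when $\mu_m$ is the part of $u$ of mass $a_m$ on which $|\chi|$ is largest, and these parts can be chosen nested. The right side of (3.1) also defines $V_\infty$. Its finiteness is the condition of Doukhan, Massart and Rio [9].

For two densities $f,f'$ with midpoint $\bar f$, define
$$d_n^2(f,f')=\inf\left\{\int\frac{\rho^2}{W_\nu}+\int\frac{\big((u_f-u_{f'}-\rho)*H\big)^2}{q_{\bar f}}\ :\ \nu\in\mathcal S_{N_n}(u_{\bar f}),\ |\rho|\le2u_{\bar f}\right\}. \tag{3.2}$$
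The part $\rho$ of the difference is hidden by repetition, and the rest is hidden by the *i.i.d.* errors. If $a_1=0$, then $d_n$ is equivalent to the Hellinger distance between $q_f$ and $q_{f'}$.

Let $\mathcal C$ be a convex set of densities. Let $T:\mathcal C\to\mathbb R$ be affine, with $D=\sup T-\inf T\in(0,\infty)$. No continuity or compactness is assumed. The *modulus* of $T$ is
$$\omega_n=\sup\{T(f)-T(f')\ :\ f,f'\in\mathcal C,\ d_n^2(f,f')\le1/n\}. \tag{3.3}$$
Shrinking a pair towards its midpoint and taking $\rho=0$ shows that $D/(2\sqrt n)\le\omega_n\le D$.

For the MISE, let $(\psi_{j,k})$ be an orthonormal wavelet basis of $\mathbb L^2([0,1])$ as in [4], of regularity greater than $s$. The scaling functions are counted as the lowest level, and their span contains the constants. Set
$$\|h\|_{s,p,r}=\Big(\sum_j2^{jr(s+1/2-1/p)}\Big(\sum_k|\langle h,\psi_{j,k}\rangle|^p\Big)^{r/p}\Big)^{1/r}.$$
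We use the same notation for arrays of coefficients. For $M>0$, let
$$\Theta=\Big\{h:\int_0^1h=0,\ \|h\|_{s,p,r}\le M\Big\},\qquad \mathcal B^s_{p,r}(M)=\{1+h\ :\ h\in\Theta,\ 1+h\ge0\},$$
all functions being zero outside $[0,1]$. If $s>1/p$, then $\|h\|_\infty\le C\|h\|_{s,p,r}$, and the wavelet series converges in the supremum norm, uniformly over $\Theta$.

## 4 Estimators

Proposition 6.1 provides a number $b$ and bounded functions $\phi,\chi$ such that, for every $f\in\mathcal C$,
$$\Big|T(f)-b-\int\phi\,q_f\Big|\le2\omega_n,\qquad \int|K\phi-\chi|\,u_f\le4\omega_n, \tag{4.1}$$
$$\int\phi^2q_f+V_{N_n}(\chi,u_f)\le64n\omega_n^2,\qquad \|\chi\|_\infty\le8n\omega_n/N_n. \tag{4.2}$$
The linear estimator of $T(f)$ is
$$\widehat T^L=b+\frac1n\sum_{v=1}^n\phi(Y_v).$$
For $n\ge9$, put $k=\lfloor n/9\rfloor$ and form the same average, with the same $b$ and $\phi$, on each of the five blocks $\{2ik+1,\dots,(2i+1)k\}$, $0\le i\le4$. Let $\widehat T^M$ be the median of the five values, projected onto $[\inf T,\sup T]$.

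For the density itself, take $\xi=0$ and put $u_\circ=\mathbb I_{[0,1]}*G$. For $\Phi:\mathbb R\to\mathbb L^2([0,1])$ with $\int|\Phi|^2u_\circ<\infty$, set
$$\mathcal L_n(\Phi)=\sup_{h\in\Theta}\Big\|h-\int\Phi\,(h*G)\Big\|_2^2+\frac1nV_n(\Phi,u_\circ),\qquad \mathcal L_n=\inf_\Phi\mathcal L_n(\Phi). \tag{4.3}$$
This is a convex program. Its value is positive, because $\|\int\Phi\,(h*G)\|_2^2\le\|h\|_\infty^2V_n(\Phi,u_\circ)$. Choose $\Phi$ with $\mathcal L_n(\Phi)\le2\mathcal L_n$ and define
$$\widehat f^L=1+\frac1n\sum_{v=1}^n\Phi(Y_v)-\int\Phi\,u_\circ .$$

## 5 Upper and lower bounds

For $\ell\in\{1,2\}$, let
$$R_{n,\ell}(\widehat T)=\sup_{f\in\mathcal C}\ \sup_{\mathbb P\in\mathcal M(f)}\mathbb E\,|\widehat T-T(f)|^\ell,\qquad R_{n,\ell}=\inf_{\widehat T}R_{n,\ell}(\widehat T),$$
where the infimum runs over all estimators based on $Y_1,\dots,Y_n$.

**Theorem 5.1 (Affine functionals)** *There are absolute constants $c,C>0$ such that, for all $G$, $H$, $(a_m)$, $\mathcal C$ and $T$ as above and all $n\ge9$,*
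$$c\,\omega_n\le R_{n,1}\le R_{n,1}(\widehat T^L)\le C\omega_n,$$
$$c\,(\omega_n^2+a_{2n}D^2)\le R_{n,2}\le R_{n,2}(\widehat T^M)\le C(\omega_n^2+a_{\lfloor n/9\rfloor}D^2).$$

The two bounds on $R_{n,2}$ have the same order under polynomial mixing. They also do whenever $ma_m$ is bounded, since $\omega_n^2\ge D^2/(4n)$.

**Theorem 5.2 (MISE)** *Let $\xi=0$, assume (2.2), and let $2\le p,r<\infty$ and $s>1/p$. There are constants $c,C>0$, depending only on $s,p,r,M,A_0$ and the wavelet basis, such that for every $G$ and every $n$,*
$$c\,\mathcal L_n\le\inf_{\widehat f}\ \sup_{f\in\mathcal B^s_{p,r}(M)}\ \sup_{\mathbb P\in\mathcal M(f)}\mathbb E\|\widehat f-f\|_2^2\le C\mathcal L_n .$$
*The upper bound is attained by $\widehat f^L$.*

The processes used for the lower bounds are absolutely regular, with $\beta$-mixing coefficients at most $a_m$. Both theorems therefore remain true if strong mixing is replaced by absolute regularity.

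**Corollary 5.1 (Parametric rate)** *Suppose that $\sum_m a_m<\infty$. Then $R_{n,2}=O(1/n)$ if and only if there is a function $\phi$ with*
$$T(f)=\int\phi\,q_f\ \text{ for all }f\in\mathcal C,\qquad \sup_{f\in\mathcal C}\Big(\int\phi^2q_f+V_\infty(K\phi,u_f)\Big)<\infty .$$

**Corollary 5.2 (Long memory)** *Let $\xi=0$ and $a_m\asymp m^{-\gamma}$ with $0<\gamma<1$. Then*
$$R_{n,1}\asymp\sup\big\{T(f)-T(f')\ :\ f,f'\in\mathcal C,\ \|q_f-q_{f'}\|_1\le n^{-\gamma/(1+\gamma)}\big\}.$$

Such dependence thus acts like an arbitrary corruption of a fraction $n^{-\gamma/(1+\gamma)}$ of the data.

**Corollary 5.3 (Estimation at a point)** *Let $G$ and $H$ be ordinary smooth of indices $\delta_1$ and $\delta_2$, and put $\delta=\delta_1+\delta_2$. Let $\mathcal C$ be the set of densities on $\mathbb R$ whose Hölder norm of order $s>0$ is at most $M$, and let $T(f)=f(0)$. For every $(a_m)$,*
$$\omega_n^2\asymp\inf_{L\ge1}\Big(L^{-2s}+\frac{L^{2\delta+1}+L^{2\delta_1+2}\Lambda_{N_n}(1/L)}n\Big).$$
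*In particular, $R_{n,2}\asymp n^{-2s/(2s+2\delta+1)}+\varrho_n$, with $\varrho_n$ as follows.*

| Mixing | $\varrho_n$ |
|---|---|
| exponential | $\big((\ln n)^{1/\theta}/n\big)^{2s/(2s+2\delta_1+1)}$ |
| polynomial, $\gamma>1$ | $n^{-2s/(2s+2\delta_1+1+1/\gamma)}$ |
| polynomial, $\gamma=1$ | $(\ln n/n)^{s/(s+\delta_1+1)}$ |
| polynomial, $\gamma<1$ | $n^{-2\gamma s/((1+\gamma)(s+\delta_1+1))}+n^{-\gamma}$ |

Only $\delta_1$ enters $\varrho_n$, so *i.i.d.* errors do not amplify the dependence. For $\epsilon=0$, $\delta>1/2$ and polynomial mixing, the *i.i.d.* mean square rate holds if and only if
$$\gamma\ge\max\Big(\frac{s+1}{s+2\delta},\ \frac{2s}{2s+2\delta+1}\Big).$$
This threshold is below $1$. The classical sufficient condition is $\gamma>2$; see [17] and the discussion in [5].

**Corollary 5.4 (Two error laws)** *Under the assumptions of Theorem 5.2, the following holds.*

1. *If $\epsilon_0$ has density $e^{-|x|}/2$, the minimax MISE is of order $n^{-2s/(2s+5)}$.*
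2. *If $e^{\epsilon_0}$ has the Fejér density $2(1-\cos x)/(\pi x^2)$, $x>0$, the minimax MISE is of order*
$$n^{-2s/(2s+3)},\qquad \big((\ln n)^{1/\theta}/n\big)^{2s/(2s+3)},\qquad n^{-2s/(2s+3+1/\gamma)},$$
*for independent data, exponential mixing and polynomial mixing with $\gamma>1$, respectively.*

The second law satisfies the first half of (2.1) with $\delta=3/2$, but not the condition on the derivative.

## 6 Proofs

The letters $c$ and $C$ stand for positive constants that may vary from line to line. They are absolute in Section 6.1 and in the proof of Theorem 5.1.

### 6.1 Auxiliary results

**Lemma 6.1** *Let $u$ be a density and $x\ge0$.*

1. *If $|\chi|^2\le B$ and $\int|\chi|^2u\le Bx$, then $V_N(\chi,u)\le B\Lambda_N(x)$.*
2. *If $u\ge x\zeta$ for a density $\zeta$, some $\nu\in\mathcal S_N(u)$ satisfies $W_\nu\ge\Lambda_N(x)\zeta$.*

**Proof of Lemma 6.1.** In the first case, the $m$-th term of (3.1) is at most $B\min(x,a_m)$. In the second, take $\nu_k=\mu_{k-1}-\mu_k$, where $\mu_0=u$, $\mu_m=\min(x,a_m)\zeta$ for $1\le m<N$, and $\mu_N=0$. □

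We use two known covariance inequalities. Let $Z,Z'$ generate $\sigma$-algebras whose strong mixing coefficient is $\alpha$.

- If they are real and bounded, then $|\mathrm{Cov}(Z,Z')|\le4\alpha\|Z\|_\infty\|Z'\|_\infty$. The bound is $\alpha$ if both take values in $[0,1]$. See [21, Chapter 1].
- If they take values in a separable Hilbert space, then $|\mathbb E\langle Z,Z'\rangle-\langle\mathbb EZ,\mathbb EZ'\rangle|\le C\int_0^\alpha Q(t)Q'(t)\,dt$, where $Q,Q'$ are the decreasing rearrangements of $|Z|,|Z'|$. See [18, Lemma 2], which extends Rio's inequality.

**Lemma 6.2** *Let $\mathbb P\in\mathcal M(f)$ and $S_k=\sum_{v=1}^k(\chi(U_v)-\mathbb E\chi(U_0))$. Then*
$$\mathbb E|S_k|^2\le CkV_k(\chi,u_f). \tag{6.1}$$
*If $\chi$ is real and bounded, then for all $k,N\ge1$,*
$$\mathbb E|S_k|\le C\sqrt{kV_N(\chi,u_f)}+4ka_N\|\chi\|_\infty. \tag{6.2}$$

**Proof of Lemma 6.2.** Summing the second covariance inequality over the lags gives (6.1).

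For (6.2), cut $\{1,\dots,k\}$ into consecutive blocks of length $N$, the last one possibly shorter. Let $B_i$ be the centred sum over block $i$, and let $B_i'$ be its conditional expectation given the $U_v$ in blocks $1,\dots,i-2$. The variables $B_i-B_i'$ are martingale differences along even $i$, and along odd $i$, with second moments at most $\mathbb EB_i^2$. By (6.1), their sum contributes the first term of (6.2).

By the first covariance inequality, applied with a sign function, each index $v$ contributes at most $4a_N\|\chi\|_\infty$ to $\sum_i\mathbb E|B_i'|$. □

We also use Ky Fan's minimax theorem [12]. Let $F(x,y)$ be real valued on a product of convex sets, convex in $x$ and concave in $y$. If $x$ ranges over a compact Hausdorff set on which each $F(\cdot,y)$ is lower semicontinuous, then $\min_x\sup_yF=\sup_y\min_xF$.

**Proposition 6.1** *There exist $b$, $\phi$ and $\chi$ satisfying (4.1) and (4.2).*

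**Proof of Proposition 6.1.** Write $N=N_n$ and $\omega=\omega_n$. Let $\mathcal Y$ be the convex set of all $y=(f,f',f'',\nu,\rho)$ with $f,f',f''\in\mathcal C$, $\nu\in\mathcal S_N(u_{f''})$ and $|\rho|\le u_{f''}$. For such $y$, put $e=(u_f-u_{f'}-\rho)*H$ and
$$\Psi=n\int\min\Big(\frac{e^2}{q_{f''}},|e|\Big)+n\int\min\Big(\frac{\rho^2}{W_\nu},\frac{|\rho|}N\Big).$$

*Growth of the functional.* We claim that
$$T(f)-T(f')\le4\omega(1+\Psi). \tag{6.3}$$
Let $t=1/(4+4\Psi)$, $f_1=(1-t)f''+tf$ and $f_2=(1-t)f''+tf'$. Let $\bar u$ and $\bar q$ be the densities of $U_0$ and $Y_0$ at the midpoint of $f_1$ and $f_2$. Then
$$\bar u\ge\tfrac34u_{f''}+\tfrac t2|u_f-u_{f'}|.$$
Hence $\bar q\ge\max(q_{f''},t|e|)/2$, and
$$(te)^2/\bar q\le2t\min(e^2/q_{f''},|e|).$$

Put $\sigma=\frac t2|\rho|\,\mathbb I_{\{N|\rho|>W_\nu\}}$. Then $\sigma\le u_{f''}/8$, and by (2.3),
$$\int\sigma\le \frac{t\Psi N}{2n}\le \frac{a_{N-1}}2.$$
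Starting from $\nu/2$, add $\sigma$ to the last component and $\bar u-u_{f''}/2-\sigma\ge0$ to the first. This gives $\nu'\in\mathcal S_N(\bar u)$ with $W_{\nu'}\ge W_\nu/2+N\sigma$, so
$$(t\rho)^2/W_{\nu'}\le2t\min(\rho^2/W_\nu,|\rho|/N).$$
Using $(\nu',t\rho)$ in (3.2), we get $nd_n^2(f_1,f_2)\le2t\Psi\le1$. Thus $t(T(f)-T(f'))\le\omega$, which is (6.3).

*Duality.* Let $\mathcal X$ be the set of pairs $(\phi,\chi)$ with $\|\phi\|_\infty\le8n\omega$ and $\|\chi\|_\infty\le8n\omega/N$. It is convex and weak-* compact in $\mathbb L^\infty\times\mathbb L^\infty$. Define
$$F(\phi,\chi;y)=T(f)-T(f')-\int\phi e-\int\chi\rho+\frac1{16n\omega}\Big(\int\phi^2q_{f''}+\int\chi^2W_\nu\Big).$$
This function is affine in $y$. It is convex and weak-* lower semicontinuous in $(\phi,\chi)$, since each quadratic term is a supremum of weak-* continuous affine functions.

For $x\in\mathbb R$, $w\ge0$ and $l\ge1$, the number $z=8n\omega\,\mathrm{sign}(x)\min(|x|/w,1/l)$ satisfies
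$$zx-\frac{z^2w}{16n\omega}\ge4n\omega\min\Big(\frac{x^2}w,\frac{|x|}l\Big).$$
Apply this pointwise with $(x,w,l)=(e,q_{f''},1)$ and with $(x,w,l)=(\rho,W_\nu,N)$. By (6.3),
$$\min_{\mathcal X}F(\cdot\,;y)\le T(f)-T(f')-4\omega\Psi\le4\omega .$$
Fan's theorem now gives one pair $(\phi,\chi)\in\mathcal X$ with $F(\phi,\chi;y)\le4\omega$ for all $y\in\mathcal Y$.

The choice $f=f'$, $\rho=0$ yields (4.2). The choice $f=f'$, $\rho=u_{f''}\,\mathrm{sign}(K\phi-\chi)$ yields the second part of (4.1). Finally, $\rho=0$ shows that $T(f)-\int\phi q_f$ has oscillation at most $4\omega$ on $\mathcal C$. We take for $b$ the midpoint of its range. □

The next proposition turns a splitting into a process.

**Proposition 6.2** *Let $\nu_1,\dots,\nu_N\ge0$ have sum $u_f$ and satisfy*
$$\sum_{k>m}\int\nu_k\le a_m/2\qquad(1\le m<N). \tag{6.4}$$
*The construction below gives $\mathbb P_\nu\in\mathcal M(f)$, under which the $\beta$-mixing coefficients of $(U_v)$ are at most $a_m$.*

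*Suppose also that $N\le n$ and that $f$ and $\nu$ depend on a parameter $z$ in an open subset of a Euclidean space. Assume that $\nu_k=\nu_k^0+\langle z,r_k\rangle$, that $|r_k|$ is at most a constant multiple of $\nu_k^0$, and that $|\langle z,r_k\rangle|\le\nu_k^0/2$. Then $(Y_1,\dots,Y_n)$ is a fixed function of the data of a smooth experiment whose Fisher information in any direction is at most $84nJ$, where*
$$J=\sum_{k=1}^N\frac{J_k}k,\qquad J_1=\int\frac{(\dot\nu_1*H)^2}{\nu_1*H},\qquad J_k=\int\frac{\dot\nu_k^2}{\nu_k}\quad(k\ge2).$$
*The dot denotes the derivative in that direction.*

**Proof of Proposition 6.2.** *Construction.* Let $p_k=\int\nu_k$, $F_k=p_1+\dots+p_k$ and $F_0=0$. By (6.4), $F_1\ge1/2$. Put
$$\pi_k=1-(F_{k-1}/F_k)^{1/k},$$
so that $\pi_1=1$. Take independent marks $Z_{i,k}$ for $i\in\mathbb Z$ and $1\le k\le N$. The mark $Z_{i,k}$ is empty with probability $1-\pi_k$, and otherwise has density $\nu_k/p_k$. Layers with $p_k=0$ are always empty and are ignored below.

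A nonempty mark $Z_{i,k}$ *covers* the times $i,\dots,i+k-1$. Let $\mathsf k_v$ be the largest $k$ such that a mark of layer $k$ covers $v$. Let $U_v$ be the most recent such mark in that layer. Then
$$\mathbb P(\mathsf k_v\le k)=\prod_{l>k}(1-\pi_l)^l=F_k .$$
Given which marks are empty, $U_v$ has density $\nu_{\mathsf k_v}/p_{\mathsf k_v}$. So $U_v$ has density $u_f$.

To each nonempty mark $Z$, attach a variable $X$ drawn from the conditional law of $X_0$ given $X_0+\epsilon_0=Z$ under $f\otimes G$, and set $\epsilon=Z-X$. The selected marks define a stationary process $(X_v,\epsilon_v)$ with marginal law $f\otimes G$.

Finally, take independent *i.i.d.* sequences $(\xi_v')$ and $(\xi_v'')$ with law $H$, independent of everything above. Set $\xi_v=\xi_v'$ if $\mathsf k_v=1$, and $\xi_v=\xi_v''$ otherwise. Then $(\xi_v)$ is *i.i.d.* and independent of $(X_v,\epsilon_v)_{v\in\mathbb Z}$.

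*Mixing.* Resample all marks with $i\le0$. The new sequence $(U_v)_{v\ge m}$ has the same law as the old one and is independent of the old $(U_v)_{v\le0}$. The two sequences agree unless an old or a new mark with $i\le0$ covers time $m$. This has probability at most
$$2\Big(1-\prod_{k>m}(1-\pi_k)^k\Big)=2\sum_{k>m}p_k\le a_m .$$
This bounds the $\beta$-mixing coefficient, and hence the strong mixing coefficient.

*Information.* The sample is a fixed function of the following independent variables: $Z_{i,k}$ for $k\ge2$ and $2-k\le i\le n$, together with $Z_{v,1}+\xi_v'$ and $\xi_v''$ for $1\le v\le n$. There are at most $2n$ variables from each layer, and the law of $\xi_v''$ is free of $z$. Their log-likelihood ratios are smooth in $z$, with bounded derivatives.

By the Cauchy–Schwarz inequality, $\dot p_k^2\le p_kJ_k$ for every $k\ge1$. A second application gives
$$\dot F_{k-1}^2\le\Big(\sum_{l<k}lp_l\Big)\Big(\sum_{l<k}\frac{\dot p_l^2}{lp_l}\Big)\le kJ. \tag{6.5}$$

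The variable $Z_{v,1}+\xi'_v$ has density $(\nu_1*H)/p_1$, so its information is at most $J_1/p_1\le2J_1$.

For $k\ge2$, put $\lambda_k=-\ln(1-\pi_k)=k^{-1}\ln(F_k/F_{k-1})$. Then
$$\frac{p_k}k\le\lambda_k\le\frac{2p_k}k,\qquad k\dot\lambda_k=\frac{\dot p_k}{F_k}-\frac{p_k\dot F_{k-1}}{F_kF_{k-1}} .$$
The indicator that $Z_{i,k}$ is empty has information
$$\frac{\dot\lambda_k^2}{e^{\lambda_k}-1}\le\frac{8\dot p_k^2+32p_k^2\dot F_{k-1}^2}{kp_k}\le\frac{8J_k}k+32p_kJ,$$
by (6.5). The value of the mark adds at most $\pi_kJ_k/p_k\le2J_k/k$.

The sum of these bounds over the layers is at most $42J$. Multiplying by $2n$ completes the proof. □

### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** Write $N=N_n$.

*Upper bound for $\widehat T^L$.* Decompose
$$\phi(Y_v)=\big(\phi(Y_v)-K\phi(U_v)\big)+(K\phi-\chi)(U_v)+\chi(U_v).$$
Given $(U_v)$, the first terms are independent and centred, and each has unconditional variance at most $\int\phi^2q_f$. Bound the second terms by (4.1) and the third by (6.2). With (4.2) and (2.3), we obtain for $k\le n$
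$$\mathbb E\Big|b+\frac1k\sum_{v=1}^k\phi(Y_v)-T(f)\Big|\le10\omega_n+C\omega_n\sqrt{\frac nk}+\frac{32na_N}N\,\omega_n\le C\omega_n\sqrt{\frac nk}. \tag{6.6}$$
The case $k=n$ is the bound for $\widehat T^L$.

*Upper bound for $\widehat T^M$.* Here $k=\lfloor n/9\rfloor\ge n/18$. If $|\widehat T^M-T(f)|>t$, at least three of the five block estimates err by more than $t$.

Given $(U_v)$, these error events are independent. Their conditional probabilities are $[0,1]$-valued functions of blocks that are more than $k$ apart. The first covariance inequality, used twice, together with (6.6) and Markov's inequality, gives
$$\mathbb P(|\widehat T^M-T(f)|>t)\le10\big((C\omega_n/t)^3+2a_k\big).$$
The probability is also at most $1$, and it vanishes for $t>D$. Integrating against $2t\,dt$ gives $C\omega_n^2+20a_kD^2$.

*Lower bound by the modulus.* Let $f,f'\in\mathcal C$ satisfy $d_n^2(f,f')\le1/n$. Choose $\nu$ and $\rho$ for which the sum in (3.2) is at most $2/n$. Write $\bar u=u_{\bar f}$, $\bar q=q_{\bar f}$, $\Delta=u_f-u_{f'}$ and $W=W_\nu$. For $k\ge2$, set
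$$r_k=\frac{k\nu_k}W\rho,\qquad \nu_k^0=\frac{\nu_k+|r_k|}8,$$
and complete these by
$$r_1=\Delta-\rho+\frac{\nu_1}W\rho,\qquad \nu_1^0=\bar u-\sum_{k\ge2}\nu_k^0 .$$
We have $\sum_kr_k=\Delta$, $\nu_1^0\ge5\bar u/8$ and $|r_1|\le4\bar u$.

For $|z|<1/16$, let $\nu_k^z=\nu_k^0+zr_k$. Then $|zr_k|\le\nu_k^0/2$ for all $k$. Moreover $\sum_k\nu_k^z=u_{f_z}$, where $f_z=\bar f+z(f-f')\in\mathcal C$.

For $1\le m<N$, the Cauchy–Schwarz inequality and (2.3) give
$$\sum_{k>m}\int|r_k|\le\Big(\int\frac{\rho^2}W\Big)^{1/2}\Big(\sum_{k>m}k\int\nu_k\Big)^{1/2}\le\Big(\frac{2Na_m}n\Big)^{1/2}\le\sqrt2\,a_m .$$
Therefore $\sum_{k>m}\int\nu_k^z\le\frac3{16}(1+\sqrt2)a_m\le a_m/2$, and Proposition 6.2 applies to $\nu^z$.

For $k\ge2$ we have $\nu_k^z\ge\nu_k/16$, so $J_k/k\le16\int\rho^2k\nu_k/W^2$. For $k=1$, use $\nu_1^z\ge\bar u/4$ and the inequality $\int(h*H)^2/\bar q\le\int h^2/\bar u$ to get
$$J_1\le8\int\frac{((\Delta-\rho)*H)^2}{\bar q}+8\int\frac{\rho^2\nu_1}{W^2}.$$
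Hence $J\le32/n$, and the Fisher information is at most $2688<52^2$.

The $\mathbb L^1$ norm of the derivative of a likelihood is at most the square root of the information. So the laws of the sample at $z=0$ and $z=1/52$ are within $1/2$ in total variation. Under one of them, any estimator errs by at least $|T(f)-T(f')|/104$ with probability at least $1/4$. Taking the supremum over $f,f'$ gives $R_{n,\ell}\ge c\,\omega_n^\ell$.

*Lower bound by $a_{2n}D^2$.* Given $f,f'\in\mathcal C$, let $f_1=(3f+f')/4$ and $f_2=(f+3f')/4$. For each $f_i$, apply the construction of Proposition 6.2 with the two layers
$$\nu_{2n}=a_{2n}u_{\bar f}/2,\qquad \nu_1=u_{f_i}-\nu_{2n}\ge0.$$
Let $\mathcal A$ be the event that some $Z_{i,2n}$ with $-n<i\le0$ is nonempty. Its probability is $1-(1-a_{2n}/2)^{1/2}\ge a_{2n}/4$.

On $\mathcal A$, the sample is determined by layer $2n$ and $(\xi_v'')$, whose joint law is the same for $f_1$ and $f_2$. The two mean square errors therefore add up to at least $\mathbb P(\mathcal A)(T(f_1)-T(f_2))^2/2$. This gives $R_{n,2}\ge a_{2n}D^2/64$. □

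**Proof of Theorem 5.2.** *Upper bound.* The densities of the class are bounded by a constant $C_1\ge1$. So $u_f\le C_1u_\circ$ and $\Phi^*_{u_f}(t)\le\Phi^*_{u_\circ}(t/C_1)$, whence $V_n(\Phi,u_f)\le C_1V_n(\Phi,u_\circ)$. The bias–variance decomposition and (6.1) bound the MISE of $\widehat f^L$ by $C\mathcal L_n(\Phi)$.

*Reduction to finite dimension.* Let $E$ be the Euclidean space of functions with zero integral in the span of the wavelets up to a level $j_1$. Let $\mathcal L_n^E$ be defined as in (4.3), with $h\in\Theta\cap E$ and $E$-valued $\Phi$.

Truncating the wavelet series writes each $h\in\Theta$ as $h_1+h_2$, with $h_1\in\Theta\cap E$ and $\|h_2\|_\infty\le\varepsilon$, where $\varepsilon\to0$ as $j_1\to\infty$. Also $\|\int\Phi\,(h_2*G)\|_2^2\le\varepsilon^2V_n(\Phi,u_\circ)$. Once $\varepsilon^2\le1/n$, we get $\mathcal L_n\le4\mathcal L_n^E+3\varepsilon^2$. It is thus enough to bound the minimax risk below by $c\mathcal L_n^E$, with $c$ independent of $j_1$.

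*Duality.* Define the bounded function $S:\mathbb R\to E$ by $\langle S(y),h\rangle=(h*G)(y)/u_\circ(y)$.

For a positive semidefinite operator $\Sigma$ on $E$, let $\sigma_{j,k}^2$ be the variance of $\langle\zeta,\psi_{j,k}\rangle$ when $\zeta\sim\mathcal N(0,\Sigma)$. Consider the set of those $\Sigma$ with $\|\sigma\|_{s,p,r}\le M$. It is compact, and it is convex because $p,r\ge2$. It contains $hh^\top$ for every $h\in\Theta\cap E$.

The weights $w=W_\nu/u_\circ$, for $\nu\in\mathcal S_n(u_\circ)$, form a convex weak-* compact subset of $\mathbb L^\infty(u_\circ)$, and $1\le w\le n$. With $B_\Phi=I-\int\Phi S^\top u_\circ$, put
$$F(\Phi;\Sigma,w)=\mathrm{tr}(B_\Phi\Sigma B_\Phi^\top)+\frac1n\int|\Phi|^2w\,u_\circ .$$
This is convex in $\Phi$, and affine and continuous in $(\Sigma,w)$. Fan's theorem, applied to $-F$, gives one pair $(\Sigma,w)$ with $\mathcal L_n^E\le\inf_\Phi F(\Phi;\Sigma,w)$. Set
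$$\Gamma=\int\frac{SS^\top}w\,u_\circ,\qquad A=n\Sigma^{1/2}\Gamma\Sigma^{1/2},\qquad P=\Sigma^{1/2}(I+A)^{-1}\Sigma^{1/2}.$$
For $\Phi=nPS/w$, we have $B_\Phi\Sigma^{1/2}=\Sigma^{1/2}(I+A)^{-1}$, and the second term of $F$ is $n\,\mathrm{tr}(P\Gamma P)$. The two terms add up to $\mathrm{tr}\,P$. Hence
$$\mathcal L_n^E\le\mathrm{tr}\,P. \tag{6.7}$$

*The processes.* Put $A_1=1+3A_0$ and $\ell(y)=\lceil w(y)/A_1\rceil\le n$. For $m\ge1$, let $x=\int_{\{\ell>m\}}u_\circ$. Lemma 6.1, applied to the indicator of $\{\ell>m\}$, and (2.2) give
$$A_1mx\le\int_{\{\ell>m\}}w\,u_\circ\le\Lambda_n(x)\le mx+A_0ma_m .$$
So $x\le a_m/3$.

For $h\in E$ with $\|h\|_\infty<1/2$, the functions
$$\nu_k=(1+\langle S,h\rangle)\,u_\circ\,\mathbb I_{\{\ell=k\}}$$
sum to $u_{1+h}$ and satisfy (6.4). By Proposition 6.2, the information matrix for $h$ is at most
$$84n\cdot2\int\frac{SS^\top}\ell\,u_\circ\preceq168A_1n\Gamma. \tag{6.8}$$

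*The prior.* We may assume $\Sigma\ne0$. Let $\varphi$ be the standard Gaussian density on the range $E_0$ of $\Sigma$, and put $\mathsf N(z)=\|\Sigma^{1/2}z\|_{s,p,r}/M$ for $z\in E_0$. Since $|\langle\Sigma^{1/2}z,\psi_{j,k}\rangle|\le\sigma_{j,k}|z|$, the norm $\mathsf N$ is $1$-Lipschitz.

By Minkowski's inequality, $\int\mathsf N\varphi\le\tau$, where $\tau$ is the $\mathbb L^{\max(p,r)}$ norm of a standard normal variable. Thus $\{\mathsf N\le2\tau\}$ has Gaussian measure at least $1/2$.

Give $z$ the density proportional to $\vartheta^2\varphi$, where $\vartheta=\min(1,(2\tau+1-\mathsf N)_+)$. This density is Lipschitz and compactly supported. Its Fisher information in a unit direction $e$ is at most
$$2\int\big(2\partial_e\vartheta-\vartheta\langle z,e\rangle\big)^2\varphi\le20 .$$
Let $h=\eta\Sigma^{1/2}z$. Choose the constant $\eta\in(0,1]$ so small that $h\in\Theta$ and $\|h\|_\infty\le1/4$ whenever $\mathsf N(z)\le2\tau+1$. Then $1+h\in\mathcal B^s_{p,r}(M)$ almost surely.

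*Conclusion.* The matrix van Trees inequality (see [13]) states that the Bayes error matrix dominates the inverse of the sum of the prior information and the mean sample information. It follows from $\mathbb E(\widehat z-z)\mathsf s^\top=I$, where $\mathsf s$ is the joint score, by the Cauchy–Schwarz inequality.

Given an estimator $\widehat f$, define $\widehat z$ by letting $\eta\Sigma^{1/2}\widehat z$ be the projection of $\widehat f-1$ onto $E_0$. By (6.8),
$$\mathbb E\|\widehat f-f\|_2^2\ge\eta^2\,\mathrm{tr}\big(\Sigma^{1/2}(20I+168A_1\eta^2A)^{-1}\Sigma^{1/2}\big)\ge c\,\mathrm{tr}\,P .$$
With (6.7), this proves Theorem 5.2. □

**Proof of Corollary 5.1.** If $\phi$ exists, then $n^{-1}\sum_v\phi(Y_v)$ is unbiased. Conditioning on $(U_v)$ and using (6.1) bounds its variance by $Cn^{-1}(\int\phi^2q_f+V_\infty(K\phi,u_f))$.

Conversely, if $R_{n,2}=O(1/n)$, then $n\omega_n^2$ is bounded. Take $b_n,\phi_n,\chi_n$ from Proposition 6.1. By (4.1) and (4.2), $(b_n)$ is bounded. Add $b_n$ to both functions. Since $\sum a_m<\infty$, we then have, uniformly in $f$,
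$$\Big|T(f)-\int\phi_nq_f\Big|+\int|K\phi_n-\chi_n|u_f\to0,\qquad \int\phi_n^2q_f+V_{N_n}(\chi_n,u_f)\le C .$$

By the Halmos–Savage lemma, some countable mixture $f_*$ of members of $\mathcal C$ dominates all of $\mathcal C$. The pairs $(\phi_n,\chi_n)$ are bounded in $\mathbb L^2(q_{f_*})\times\mathbb L^2(u_{f_*})$. By Mazur's lemma, convex combinations of pairs with indices tending to infinity converge almost everywhere to a pair $(\phi,\chi)$.

For each $f$, the $\mathbb L^2$ bounds give convergence in $\mathbb L^1(q_f)\times\mathbb L^1(u_f)$. Hence $T(f)=\int\phi q_f$, and $K\phi=\chi$ holds $u_f$-almost everywhere.

If $a_m>0$, then $N_n>m$ for large $n$. So any fixed splitting is eventually of order $N_n$, up to zero components. Convexity and Fatou's lemma now bound $\int\phi^2q_f+\int\chi^2W_\nu$ by $C$ for every splitting $\nu$ of $u_f$. □

**Proof of Corollary 5.2.** Let $\omega^*(x)=\sup\{T(f)-T(f'):\|q_f-q_{f'}\|_1\le x\}$. Write $N=N_n$ and $\Delta=q_f-q_{f'}$.

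The Cauchy–Schwarz inequality and $\int W_\nu\le\Lambda_N(1)$ give $\|\Delta\|_1^2\le(1+\Lambda_N(1))\,d_n^2(f,f')$.

Conversely, suppose that $\|\Delta\|_1\le N/(2n)$. Take $\rho=\Delta$, put $|\Delta|/2$ in layer $N$, and put the rest of $u_{\bar f}$ in layer $1$. By (2.3) this is a splitting, and it gives $d_n^2(f,f')\le1/n$. Thus
$$\omega^*\Big(\frac N{2n}\Big)\le\omega_n\le\omega^*\Big(\sqrt{\frac{1+\Lambda_N(1)}n}\Big).$$
Here $N\asymp n^{1/(1+\gamma)}$ and $\Lambda_N(1)\asymp N^{1-\gamma}$, so both arguments are of order $n^{-\gamma/(1+\gamma)}$. Convexity of $\mathcal C$ gives $\omega^*(tx)\le t\omega^*(x)$ for $t\ge1$, and Theorem 5.1 concludes. □

**Proof of Corollary 5.3.** Write $N=N_n$ and $v(L)=L^{2\delta+1}+L^{2\delta_1+2}\Lambda_N(1/L)$.

*Upper bound.* Let $\kappa$ be a real Schwartz function whose Fourier transform has compact support and equals $1$ near $0$. Define $\phi$ by
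$$\mathcal F(\phi)(t)=\mathcal F(\kappa)(t/L)\big/\,\overline{\mathcal F(G*H)(t)}.$$
Then $\int\phi q_f=f(0)+O(L^{-s})$ uniformly on $\mathcal C$. By (2.1),
$$\|\phi\|_2^2\le CL^{2\delta+1},\qquad \|K\phi\|_2^2\le CL^{2\delta_1+1},\qquad \|K\phi\|_\infty^2\le CL^{2\delta_1+2}.$$
As $u_f,q_f\le M$, Lemma 6.1 gives $\int\phi^2q_f+V_N(K\phi,u_f)\le Cv(L)$. For any $\rho$,
$$\int\phi\,(q_f-q_{f'})=\int(K\phi)\rho+\int\phi\,\big((u_f-u_{f'}-\rho)*H\big).$$
The Cauchy–Schwarz inequality bounds this by $C\sqrt{v(L)}\,d_n(f,f')$. Hence $\omega_n\le C(L^{-s}+\sqrt{v(L)/n})$.

*Lower bound.* The function $L^{2s}v(L)$ is continuous and increasing, and at most $2n$ at $L=1$. Choose $L\ge1$ with $L^{2s}v(L)=2n$.

Let $f_0$ be a Cauchy density with Hölder norm at most $M/2$. Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and with $\mathcal F(\psi)$ supported in $1\le|t|\le2$. For a small constant $\eta$, the functions $f_\pm=f_0\pm\eta L^{-s}\psi(L\,\cdot)$ belong to $\mathcal C$. With $\Delta=u_{f_+}-u_{f_-}$, Plancherel's theorem and (2.1) give
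$$\int\Delta^2(1+L^2x^2)\,dx\le C\eta^2L^{-2s-2\delta_1-1},\qquad \int(\Delta*H)^2(1+L^2x^2)\,dx\le C\eta^2L^{-2s-2\delta-1}.$$

Both $u_{f_0}$ and $q_{f_0}$ are at least $c/(1+x^2)$. They are therefore at least $c\zeta/L$, where $\zeta(x)=L/(\pi(1+L^2x^2))$. Use the splitting of Lemma 6.1 in (3.2), once with $\rho=\Delta$ and once with $\rho=0$. The better of the two choices gives
$$d_n^2(f_+,f_-)\le C\eta^2L^{-2s}/v(L)\le1/n$$
for small $\eta$. So $\omega_n\ge2\eta L^{-s}$, which proves the formula for $\omega_n$.

*The table.* Balance $L^{-2s}$ against each term of $v(L)/n$. We have $N\asymp(\ln n)^{1/\theta}$ under exponential mixing, and $N\asymp n^{1/(1+\gamma)}$ under polynomial mixing. At the value of $L$ that balances the second term, $\Lambda_N(1/L)$ is of order $(\ln n)^{1/\theta}/L$, $L^{1/\gamma-1}$, $\ln n$ and $N^{1-\gamma}$ in the four rows. Theorem 5.1 adds the term $n^{-\gamma}$ in the last row. □

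**Proof of Corollary 5.4.** Let $\mathsf m(z)=\mathbb Ee^{z\epsilon_0}$ for $|\mathrm{Re}\,z|<1$. For the two laws,
$$\mathsf m(z)=\frac1{1-z^2}\qquad\text{and}\qquad \mathsf m(z)=\frac{2\,\Gamma(1+z)\sin(\pi z/2)}{\pi z(1-z)},$$
where $\Gamma$ is now Euler's function. In both cases $u_\circ(y)\asymp e^{-|y|}$ and, by Stirling's formula,
$$|\mathsf m(\lambda+it)|\asymp(1+|t|)^{\beta\lambda-\delta}\qquad(|\lambda|\le3/4),$$
with $(\delta,\beta)=(2,0)$ and $(\delta,\beta)=(3/2,1)$ respectively. For an integer $L\ge1$, put
$$\zeta(y)=\tfrac34\exp\big(-\tfrac32|y-\beta\ln L|\big),\qquad v(L)=L^{2\delta+1}\Lambda_n(L^{-\beta}).$$
We show that
$$c\min(L^{-2s},v(L)/n)\le\mathcal L_n\le C(L^{-2s}+v(L)/n). \tag{6.9}$$

*Upper bound.* Let $\kappa^+$ be a smooth kernel supported in $(0,1/2)$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\kappa^-(x)=\kappa^+(-x)$. As in [1], we invert along a vertical line:
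$$\phi^\pm(y)=\frac1{2\pi i}\int_{\lambda+i\mathbb R}\frac{e^{zy}}{\mathsf m(z)}\Big(\int e^{-zx/L}\kappa^\pm(x)\,dx\Big)dz .$$
By Cauchy's theorem this does not depend on $\lambda\in[-3/4,3/4]$, and $\mathbb E\phi^\pm(x+\epsilon_0)=L\kappa^\pm(Lx)$. Plancherel's theorem gives
$$\int|\phi^\pm(y)|^2e^{-2\lambda y}\,dy\le CL^{2\delta+1-2\beta\lambda}.$$
Taking $\lambda=3/4$ and $\lambda=-3/4$ yields $\int|\phi^\pm|^2/\zeta\le CL^{2\delta+1}$.

Define $\Phi(y)(x)=\phi^+(y-x)$ for $x\le1/2$, and $\Phi(y)(x)=\phi^-(y-x)$ for $x>1/2$. The resulting smoothing of $h$ uses only points of $[0,1]$. Each $h\in\Theta$ is the restriction of a function in a fixed ball of $B^s_{2,\infty}(\mathbb R)$, so the squared bias is at most $CL^{-2s}$.

Moreover, $|\Phi|^2\le CL^{2\delta+1}\zeta$ and $\int\zeta u_\circ\le CL^{-\beta}$. Lemma 6.1 gives $V_n(\Phi,u_\circ)\le Cv(L)$.

*Lower bound.* Let $\psi$ be smooth and supported in $(0,1)$, with $\|\psi\|_2=1$ and vanishing moments of orders $0,\dots,4$. Put $e_k=\sqrt L\,\psi(L\cdot-k)$ for $0\le k<L$. With $\varepsilon=cL^{-s-1/2}$, all the sums $\varepsilon\sum_k\pm e_k$ lie in $\Theta$.

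Plancherel's theorem gives $\int(e_k*G)^2e^{2\lambda y}\,dy\le CL^{2\beta\lambda-2\delta}$ for $|\lambda|\le3/4$. Hence $\int(e_k*G)^2/\zeta\le CL^{-2\delta}$. Since $u_\circ\ge cL^{-\beta}\zeta$, Lemma 6.1 provides one splitting $\nu$ with
$$\int(e_k*G)^2/W_\nu\le CL/v(L)\qquad\text{for all }k.$$

Given $\Phi$, let $x_k=\int\langle\Phi,e_k\rangle\,(e_k*G)$. Average the squared bias over the signs, and apply the Cauchy–Schwarz inequality to each $x_k$. This gives
$$\mathcal L_n(\Phi)\ge\sum_{k<L}\Big(\varepsilon^2(1-x_k)^2+\frac{c\,v(L)}{nL}\,x_k^2\Big)\ge c\min(L^{-2s},v(L)/n),$$
which proves (6.9).

For the Laplace law, $v(L)\asymp L^5$. For the second law, in the relevant range $2\le L\le n$, $v(L)$ is of order $L^3$, $L^3(\ln L)^{1/\theta}$ and $L^{3+1/\gamma}$ in the three cases. Balancing the two terms in (6.9) and applying Theorem 5.2 completes the proof. □
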